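# Collinear covariates in high-dimensional time-varying Aalen and Cox models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the covariate-specific weighted total-variation estimator of Alaya, Allart, Guilloux and Lemler can tell collinear covariates apart. We assume bounded baseline covariates, intensities bounded above and below, a positive probability of complete follow-up, and no delayed entry. The answer is then yes, provided that the coefficients move at different times. Nonzero initial values count as moves at time zero.

For step functions with separated change times, we obtain the fast rate $\log(pL)/n$ for the intensity and its square root for the coefficients. A compatibility condition is needed only for sets of coefficients that jump together. A coefficient that jumps alone needs only pairwise correlations bounded away from $\pm1$, so the active covariates may be linearly dependent. In the Cox model, under suitable tuning, a fixed sparse parameter of bounded variation is recovered for all designs with such correlations if and only if its coordinates have mutually singular derivatives. An explicit design shows that the dependence of our intensity bound on the distance between two jumps cannot be improved by any tuning.

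**Keywords.** Collinearity; Time-varying coefficients; Total-variation; Oracle inequalities; Counting processes

**MSC:** 62G08, 62N02

## 1 Introduction

Covariates in event history data are often redundant. Age at entry is the difference between the dates of entry and birth, and a clinical score is stored alongside its components. With constant coefficients, the effects of such covariates cannot be separated. Time-varying coefficients seem to make matters worse, since a whole function is then unidentified.

Alaya, Allart, Guilloux and Lemler [AAGL18] estimate $p$ time-varying coefficients on $L$ time intervals, penalizing the weighted total variation of each one. For arbitrary designs they prove the slow rate $\sqrt{\log(pL)/n}$. Their fast rate $\log(pL)/n$ requires assumptions of restricted eigenvalue (RE) type [BRT09, VB09]. Conditions of this type also underlie the spline estimators of [HY17], and change-point regression in [LB16], where compatibility is imposed on the union of all supports. For the ordinary Lasso they cannot be replaced by a fixed bound on pairwise correlations: two active covariates can already force the rate $n^{-1/2}$ [DHL17], see also [ZWJ17].

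The closest earlier works exploit sparse changes in a possibly dense vector. Ba et al. [Ba+12] recover sequences with sparse increments under restricted isometry conditions. Gao and Wang [GW22] locate sparse changes for Gaussian designs with $p<n$. Cho, Kley and Li [CKL24] locate changes without a lower bound on the eigenvalues, and estimate sparse increments in a second step. We know of no earlier result in which a total-variation estimator recovers the coefficient functions of linearly dependent active covariates.

We show that the estimator of [AAGL18] does so, for two reasons. First, the weight of a covariate at time $t$ is its Euclidean norm over the events after $t$. By the triangle inequality, a change in one coefficient is then more expensive to imitate with other covariates. Second, risk sets are nested. This lets us test each change on a short window, separately from all the others.

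The proofs use dual certificates, as in [Fuc04, CF13]. The certificate given by the Cauchy–Schwarz inequality for a single normalized column is classical. Our treatment of the noise near a jump adapts ideas of [DHL17, OG21], and the design in our lower bound elaborates on Example 2 of [DHL17].

Sections 2 and 3 describe the models and the estimators. Section 4 states and discusses the results. Complete proofs are in the Supplementary Material, after the references.

## 2 Framework and models

We observe independent pairs $(N_i,Y_i)$, $i=1,\dots,n$, on $[0,1]$. The counting process $N_i$ has intensity $Y_i(t)\lambda_i^\star(t)$, and recurrent events are allowed. The covariates are deterministic row vectors $X_i\in\mathbb R^p$; if they are random, we condition on them. The two models are

- the time-varying Aalen model, $\lambda_i^\star(t)=X_i\beta^\star(t)$;
- the time-varying Cox model, $\lambda_i^\star(t)=\exp(X_i\beta^\star(t))$.

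Thus $\lambda_i^\star=\Phi'(X_i\beta^\star)$, with $\Phi(z)=z^2/2$ or $\Phi(z)=e^z$. Let $\Sigma=n^{-1}\sum_iX_i^\top X_i$. We call its entries correlations, although the covariates need not be centered.

**Assumption 1.** *There are positive constants $B,\pi,\lambda_-,\lambda_+$ such that, for all $i$ and $j$:*

1. *$\Sigma_{jj}=1$ and $|X_i^j|\le B$;*
2. *$Y_i$ is predictable, $\{0,1\}$-valued and nonincreasing, and $\mathbb P[Y_i(1)=1]\ge\pi$;*
3. *$\lambda_-\le\lambda_i^\star\le\lambda_+$ on $(0,1]$.*

This assumption holds throughout. Positive constants $c,C,c_0,C_0$ depend only on these four numbers.

## 3 Penalized piecewise constant estimators

Let $\mathcal T=\{0,1/L,\dots,1-1/L\}$. A candidate is written in terms of its jumps,
$$\beta_j=\sum_{t\in\mathcal T}\theta_j(t)\mathbf 1_{(t,1]},$$
so that $\theta_j(0)$ is its initial value. The criterion is
$$\ell_n(\beta)=\frac1n\sum_{i=1}^n\Big\{\int_0^1\Phi(X_i\beta)Y_i\,dt-\int_0^1X_i\beta\,dN_i\Big\}.$$
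This is half the least-squares criterion in the Aalen model, and minus the log-likelihood in the Cox model. The penalty is
$$\operatorname{pen}(\beta)=\sum_{j=1}^p\sum_{t\in\mathcal T}\hat w_j(t)|\theta_j(t)|,\qquad \hat w_j(t)^2=\frac1n\sum_{i=1}^n(X_i^j)^2\{N_i(1)-N_i(t)\}.$$
For $\gamma>0$, we study any minimizer
$$\hat\beta\in\operatorname{argmin}_\beta\{\ell_n(\beta)+\gamma\operatorname{pen}(\beta)\}.\tag{1}$$
Up to the normalization of the basis, these are the estimators (14) and (15) of [AAGL18]. The weights are the dominating term in their Equation (12), multiplied by a tuning parameter.

The error on the intensity is measured by
$$D(\beta)=\frac1n\sum_{i=1}^n\int_0^1\big\{\Phi(X_i\beta)-\Phi(X_i\beta^\star)-\lambda_i^\star X_i(\beta-\beta^\star)\big\}Y_i\,dt.$$
This is half the squared empirical norm of [AAGL18] in the Aalen model, and their empirical Kullback divergence in the Cox model. For the coefficients we use $\|\beta\|_1=\sum_j\int_0^1|\beta_j|\,dt$.

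## 4 Theoretical guarantees

Put $\kappa=4\sqrt{\lambda_+/(\pi\lambda_-)}$. For a set $S$ of at least two covariates, define the inverse compatibility constant
$$\Gamma(S)=\sup\Big\{\frac{|v_S|_1^2}{v^\top\Sigma v}:\ v\ne0,\ |v_{S^c}|_1\le\kappa|v_S|_1\Big\}\in[1,\infty].$$
**For a singleton we set $\Gamma(S)=1$, whatever the design.** For $0\le\rho<1$, we call covariate $m$ *$\rho$-separated* if $|\Sigma_{jm}|\le\rho$ for all $j\ne m$.

### 4.1 Fast oracle inequalities

Let $\beta\neq0$ be a deterministic candidate. Its change times $\tau_1<\dots<\tau_K$ are the points of $\mathcal T$ where $\theta(t)\ne0$. Let $S_k$ be the support of $\theta(\tau_k)$. Let $\Delta_k$ be half the distance from $\tau_k$ to the nearest other point of $\{\tau_1,\dots,\tau_K,1\}$. For $x\ge1$, set
$$\varepsilon=\sqrt{\frac{x\log(epL)}n},\qquad \mathcal C(\beta)=\sum_{k=1}^K\Gamma(S_k)\Big(\frac1{\Delta_k}+\log|S_k|\Big).$$

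**Theorem 1.** *There exist $C_0$ and $c_0\le 1$ such that the following holds in both models. Suppose that covariate $m$ is $\rho$-separated whenever some $S_k$ equals $\{m\}$, and that*
$$\gamma\ge\frac{C_0\,\varepsilon}{1-\rho},\qquad \gamma\,\Gamma(S_k)\Big(\sqrt L+\frac1{\Delta_k}\Big)\le c_0\quad\text{for all }k.$$
*Then, with probability at least $1-8e^{-x}$,*
$$D(\hat\beta)\le2D(\beta)+C\gamma^2\mathcal C(\beta),\tag{2}$$
$$\|\hat\beta-\beta\|_1\le\frac C{1-\rho}\Big\{\frac{D(\beta)}\gamma+\gamma\,\mathcal C(\beta)\Big\}.\tag{3}$$

If every coefficient jumps alone, then $\mathcal C(\beta)=\sum_k\Delta_k^{-1}$ and no RE condition remains. If several coefficients are nonzero initially, compatibility is needed for that initial set, as in a model with constant coefficients. Nothing is required of the union of the $S_k$.

The true change times need not lie on the grid. Let $\beta^\star$ be a fixed step function, with $\rho$ fixed and the $\Gamma(S_k)$ bounded. Take $\gamma$ a large multiple of $\varepsilon$, and $L$ a small multiple of $\gamma^{-2}$. Rounding the change times costs $O(1/L)$ in both losses. For fixed $x$, Theorem 1 therefore gives
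$$D(\hat\beta)=O\Big(\frac{\log(pn)}n\Big),\qquad\|\hat\beta-\beta^\star\|_1=O\Big(\sqrt{\frac{\log(pn)}n}\Big).$$

For example, take a Cox model with a constant intercept, two centered orthogonal covariates $X^1,X^2$, and $X^3=(X^1+X^2)/\sqrt2$. Let the three effects switch on at times $1/4$, $1/2$ and $3/4$. Adding any function times $(1,1,-\sqrt2)$ to these coefficients leaves the law of the data unchanged, and the restricted eigenvalue of the active set is zero. Theorem 1 nevertheless applies with $\rho=1/\sqrt2$, and all three functions are recovered.

### 4.2 Coefficients of bounded variation

We now fix a nonzero $\beta^\star$, with $\beta_j^\star=0$ for $j>s$ and $\beta_j^\star(t)=\mu_j([0,t))$ for $j\le s$. The $\mu_j$ are finite signed measures on $[0,1)$, and initial values are atoms at zero. Put
$$\mu=\sum_j|\mu_j|,\qquad S(t)=\Big\{j:\frac{d\mu_j}{d\mu}(t)\ne0\Big\}.$$
We call $S$ a *moving set* if $\mu\{t:S(t)=S\}>0$. The design, $p$, $L$ and $\gamma$ may depend on $n$, with the constants of Assumption 1 fixed.

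**Theorem 2.** *Suppose that*
$$\frac{n\gamma^2}{\log(epL)}\to\infty,\qquad L\gamma\to\infty,\qquad L\gamma^2\to0.\tag{4}$$

*(i) Suppose that $\Gamma(S)$ stays bounded for every moving set $S$. Suppose also that, for a fixed $\rho<1$, covariate $m$ is $\rho$-separated whenever $\{m\}$ is a moving set. Then, in both models, $\|\hat\beta-\beta^\star\|_1\to0$ in probability.*

*(ii) In the Cox model, suppose that the $\mu_j$ are not mutually singular. For $n$ a multiple of $2^s$, there are designs with $p=s+1$, $Y_i\equiv1$ and all covariates $2^{-1/2}$-separated, such that $\mathbb P[\|\hat\beta-\beta^\star\|_1\ge\delta]\to1$ for some $\delta>0$.*

All moving sets are singletons exactly when the $\mu_j$ are mutually singular. In the Cox model under (4), mutual singularity is therefore necessary and sufficient for consistency over all designs with correlations bounded away from $\pm1$. It holds for smooth coefficients that take turns to vary. It also holds for a smooth baseline combined with step effects that start from zero and have distinct positive change times.

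### 4.3 The price of two close jumps

The bound (2) grows as two change times approach each other, even when they belong to different covariates. This loss is real. Put
$$r_n(\Delta)=\min\Big\{\frac{\log p}{n\Delta},\ \sqrt{\frac{\log p}n}\Big\}.$$

**Theorem 3.** *There are absolute constants $c,C,\Delta_0>0$ with the following property. Let $n$ be a large power of two and $n\le p\le e^{\sqrt n}$. There is a design, with $Y_i\equiv1$ and covariates 1 and 2 both $4/5$-separated, such that the following holds in both models for*
$$\beta_1^\star=\mathbf 1_{(0,1]},\qquad\beta_2^\star=\mathbf 1_{(\Delta,1]},\qquad\beta_j^\star=0\ \ (j>2),\qquad 0\le\Delta\le\Delta_0.$$

*(i) With probability tending to one, uniformly in $p$, $L$ and $\Delta$, every minimizer (1) for every $\gamma>0$ satisfies $D(\hat\beta)\ge c\,r_n(\Delta)$.*

*(ii) If $\Delta\in\mathcal T$, $x\geq1$ and $L\le cn/(x\log p)$, a choice $\gamma\asymp\sqrt{x\log p/n}$ gives $D(\hat\beta)\le Cx\,r_n(\Delta)$ with probability at least $1-8e^{-x}$.*

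On one and the same design, the best tuned estimator thus passes from the slow rate to the fast rate as the jumps separate. The improvement begins at distance $\sqrt{\log p/n}$. The lower bound concerns the estimator (1) and is not a minimax bound. We do not claim that the dependence on $K$ or $\rho$ in Theorem 1 is optimal.

Some restriction on delayed entry is needed for our results. If nobody is at risk on an interval containing two jumps, only their sum is observed, and a relation $X^1+X^2=X^3+X^4$ prevents recovery. In the Cox model, time-dependent covariates that vanish on such an interval have the same effect.

# Supplementary Material

## S1 Preliminaries

Let $M_i=N_i-\int_0^\cdot Y_i\lambda_i^\star\,dt$. Write $\langle g,h\rangle=n^{-1}\sum_i\int_0^1g_ih_iY_i\,dt$, with norm $\|\cdot\|$. Define
$$U_j(t)=\frac1n\sum_iX_i^j\{M_i(1)-M_i(t)\},\qquad A_i(t)=\int_t^1Y_i\lambda_i^\star\,du,$$
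$$G(t)=\frac1n\sum_iA_i(t)X_i^\top X_i,\qquad w_j(t)^2=G_{jj}(t),\qquad\Sigma^Y=\frac1n\sum_iY_i(1)X_i^\top X_i.$$
Up to a term free of $\beta$,
$$\ell_n(\beta)=D(\beta)-\sum_{j,t}U_j(t)\theta_j(t).\tag{S1}$$

In both models, the integrand of $D$ is at least $c\min(z^2,|z|)Y_i$, where $z=X_i(\beta-\beta^\star)$. Treating $|z|\le1$ and $|z|>1$ separately gives
$$|\langle g,X(\beta-\beta^\star)\rangle|\le\tfrac14D(\beta)+C\|g\|^2\qquad\text{whenever }\|g\|_\infty\le c.\tag{S2}$$
This inequality is pathwise, so $g$ need not be predictable.

We use Bernstein's inequality for martingales [Gee95, Lemma 2.1]. A martingale starting at zero, with jumps bounded by $b$ and predictable variation bounded by $v$, reaches $z>0$ with probability at most $\exp\{-z^2/(2v+2bz)\}$. The $N_i$ have no common jumps. Hence, for deterministic $|a_i|\le B^2$ and an interval $I$,
$$\mathbb P\Big[\sup_{t,t'\in I}\Big|\frac1n\sum_ia_i\{M_i(t)-M_i(t')\}\Big|>C\Big(\sqrt{\frac{|I|y}n}+\frac yn\Big)\Big]\le2e^{-y}.\tag{S3}$$

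In Sections S1–S4 we assume
$$\gamma\ge C_0\varepsilon/(1-\rho),\qquad\gamma\sqrt L\le1.\tag{S4}$$
The constants $c,C$ do not depend on $C_0$, which is taken sufficiently large.

**Lemma S1.** *There is an event $\Omega$ of probability at least $1-6e^{-x}$ on which, for all $j,m$, all $t,t'\in\mathcal T$ and all $v\in\mathbb R^p$,*
$$v^\top\Sigma^Yv\ge\pi v^\top\Sigma v-C\varepsilon|v|_1^2,\qquad \tfrac12\pi\lambda_-(1-t)\le w_j(t)^2\le\lambda_+(1-t),\tag{S5}$$
$$|U_j(t)-U_j(t')|\le C\varepsilon\sqrt{|t-t'|},\qquad|\hat w_j(t)-\hat w_j(t')|\le\frac{C|t-t'|}{\sqrt{1-t}},\tag{S6}$$
$$|U_j(t)|\le\eta_0\gamma\hat w_j(t),\qquad\Big|\frac{\hat w_j(t)^2}{w_j(t)^2}-1\Big|\le\eta_0,\qquad\frac{\hat w_m(t)}{\hat w_j(t)}\le\frac\kappa2.\tag{S7}$$
*Here $\eta_0=C\varepsilon/\gamma\le C(1-\rho)/C_0\le1/4$. The bounds on $w_j$ in (S5) hold for all $t\in[0,1]$.*

*Proof.* Apply (S3) with $a_i=X_i^j$ and $a_i=(X_i^j)^2$ to every interval with endpoints in $\mathcal T\cup\{1\}$. Take $y=x+2\log(pL)\le2n\varepsilon^2$, and note that $|I|\ge1/L\ge\varepsilon^2$. Outside an event of probability $4e^{-x}$, the increments of $U_j$ and of $\hat w_j^2-w_j^2$ over all these intervals are at most $C\varepsilon\sqrt{|I|}$ in absolute value. Both processes vanish at 1.

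By Hoeffding's inequality, all entries of $\Sigma^Y$ are within $C\varepsilon$ of their means, outside an event of probability $2e^{-x}$. Moreover,
$$\mathbb E\Sigma^Y\succeq\pi\Sigma,\qquad\lambda_-(1-t)\Sigma^Y\preceq G(t)\preceq\lambda_+(1-t)\Sigma.$$
This gives (S5). Then (S7) follows, since $\sqrt{1-t}\ge L^{-1/2}\ge\gamma$ on $\mathcal T$. Finally,
$$|\hat w_j(t)^2-\hat w_j(t')^2|\le\lambda_+|t-t'|+C\varepsilon\sqrt{|t-t'|}\le C|t-t'|,$$
which completes (S6). ∎

On $\Omega$, (S1) and (S7) show that the objective in (1) is coercive, so a minimizer exists. They also give, for every candidate $\beta$,
$$D(\hat\beta)+(1-\eta_0)\gamma\operatorname{pen}(\hat\beta)\le D(\beta)+(1+\eta_0)\gamma\operatorname{pen}(\beta).\tag{S8}$$

## S2 Local certificates

Call $S$ *admissible* if it consists of one $\rho$-separated covariate, or if $|S|\ge2$ and $\gamma\Gamma(S)\le1$. For a Lipschitz function $q$, write $q^\sharp(t)=|q'(t)|+|q(t)|/(1-t)$.

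**Lemma S2.** *Work on $\Omega$. Let $S$ be admissible and $\zeta\in[-1,1]^S$. There is a function $v:[0,1)\to\mathbb R^p$ with $v_S\equiv\zeta$ and*
$$|v_j(t)|\le\{1-c(1-\rho)\}\frac{\hat w_j(t)}{\hat w_m(t)}\qquad(j\notin S,\ m\in S,\ t\in\mathcal T).\tag{S9}$$
*For every Lipschitz $q$ vanishing near 1, there is $g$ such that, for all $j$ and $t$,*
$$\langle g,X^j\mathbf 1_{(t,1]}\rangle=q(t)v_j(t),\tag{S10}$$
*and, almost everywhere,*
$$\max_i|g_i|\le C\Gamma(S)q^\sharp,\qquad\frac1n\sum_ig_i^2\le C\Gamma(S)(q^\sharp)^2.$$

*Proof.* We construct locally Lipschitz functions $\xi_i$ on $[0,1)$ that vanish wherever $Y_i=0$, and put
$$v_j(t)=\frac1n\sum_iX_i^j\xi_i(t),\qquad g_i=-(q\xi_i)'.$$
Then $g_iY_i=g_i$ almost everywhere, and integration gives (S10).

*One covariate.* For $S=\{m\}$, take
$$\xi_i(t)=\zeta X_i^mA_i(t)/w_m(t)^2.$$
Since $Y_i$ is nonincreasing, $A_i$ vanishes wherever $Y_i$ does. We have $A_i\le\lambda_+(1-t)$, and both $A_i$ and $w_m^2$ are $\lambda_+$-Lipschitz. By (S5), $|\xi_i|\le C$ and $|\xi_i'|\le C/(1-t)$. This gives the bounds on $g$.

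Here $v_j=\zeta G_{jm}/w_m^2$, so $v_m=\zeta$. For $j\ne m$, let $u=e_j/w_j\pm e_m/w_m$, where $e_j,e_m$ are coordinate vectors. Separation gives $u^\top\Sigma u\ge(1-\rho)|u|_2^2$. Thus, by (S4) and (S5),
$$2\Big(1\pm\frac{G_{jm}}{w_jw_m}\Big)=u^\top Gu\ge\lambda_-(1-t)\{\pi(1-\rho)-2C\varepsilon\}|u|_2^2\ge c(1-\rho).$$
This proves (S9) with $w$ in place of $\hat w$. For large $C_0$, (S7) allows us to replace $w$ by $\hat w$, at the cost of halving $c$.

*Several covariates.* Consider the convex function
$$u\mapsto\tfrac12u^\top\Sigma^Yu-\zeta^\top u_S+\kappa^{-1}|u_{S^c}|_1.$$
Wherever it is nonpositive, $|u_{S^c}|_1\le\kappa|u_S|_1$. By (S5) and $\varepsilon\Gamma(S)\le1/C_0$, such points satisfy
$$\frac{\pi|u_S|_1^2}{2\Gamma(S)}\le u^\top\Sigma^Yu\le2|u_S|_1.$$
Hence a minimizer $u$ exists, and both $|u|_1$ and $u^\top\Sigma^Yu$ are at most $C\Gamma(S)$.

Take $\xi_i=Y_i(1)X_iu$, so that $v=\Sigma^Yu$. The bounds on $g$ follow. The optimality conditions give $v_S=\zeta$ and $|v_j|\le1/\kappa$ for $j\notin S$. With (S7), this proves (S9). ∎

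We now join these certificates in time. A *schedule* consists, for $k=1,\dots,K$, of:

- an admissible set $S_k$ and signs $\sigma_{kj}\in\{-1,1\}$, $j\in S_k$;
- a Lipschitz function $\chi_k:[0,1]\to[0,1]$, the sets $W_k=\{\chi_k>0\}$ being disjoint intervals;
- a point $\tau_k\in W_k\cap[0,1)$ such that $|t-\tau_k|\le1-t$ on $W_k$.

Put $H_{kj}=\gamma\hat w_j-\sigma_{kj}U_j$. Choose Lipschitz functions $q_k\ge0$ vanishing outside $W_k$, and numbers $\zeta_{kj}\in[0,1]$ with $\max_{j\in S_k}\zeta_{kj}=1$, such that
$$q_k(t)\zeta_{kj}\le\chi_k(t)H_{kj}(t)\qquad(t\in\mathcal T,\ j\in S_k).\tag{S11}$$
These choices may depend on the data. Let $v^k$ be given by Lemma S2 for $(\sigma_{kj}\zeta_{kj})_{j\in S_k}$, and put $Z=\sum_kq_kv^k$. Define
$$\Xi(\beta)=\sum_{j,t}\big\{\gamma\hat w_j(t)|\theta_j(t)|-(U_j+Z_j)(t)\theta_j(t)\big\},$$
$$b_k=q_k^\sharp+\gamma\chi_k^\sharp,\qquad\mathcal E=\sum_k\Gamma(S_k)\int_0^1b_k^2\,dt.$$
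If $t\in W_k$, $j\in S_k$ and $\theta_j(t)$ has sign $\sigma_{kj}$, the corresponding term of $\Xi$ equals
$$\{H_{kj}(t)-q_k(t)\zeta_{kj}\}|\theta_j(t)|.\tag{S12}$$

**Proposition S3.** *Work on $\Omega$, and suppose that $\Gamma(S_k)\|b_k\|_\infty\le c$ for all $k$, with $c$ small enough. For every candidate $\beta$, we have $0\le\Xi(\beta)\le2\gamma\operatorname{pen}(\beta)$ and*
$$D(\hat\beta)\le2D(\beta)+C\{\Xi(\beta)+\mathcal E\},$$
$$\|\hat\beta-\beta\|_1\le\frac{C\{D(\beta)+\Xi(\beta)+\mathcal E\}}{(1-\rho)\gamma}+\sum_k\sum_{j\in S_k}\sum_t\chi_k(t)\,|t-\tau_k|\,|\hat\theta_j(t)-\theta_j(t)|.\tag{S13}$$
*The last sum may be omitted if $|t-\tau_k|\le(1-t)(1-\chi_k(t))$ on each $W_k$.*

*Proof.* Put $\bar\chi_j=\sum_{k:\,j\in S_k}\chi_k$. We claim that, on $\mathcal T$,
$$|U_j+Z_j|\le\gamma\hat w_j\{1-c(1-\rho)(1-\bar\chi_j)\}.\tag{S14}$$
Outside the windows $W_k$, this follows from (S7). On $W_k$ with $j\in S_k$, (S11) gives
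$$-\eta_0\gamma\hat w_j\le\sigma_{kj}(U_j+Z_j)\le\gamma\hat w_j-(1-\chi_k)H_{kj},$$
and $H_{kj}\ge\gamma\hat w_j/2$. On $W_k$ with $j\notin S_k$, pick $m$ with $\zeta_{km}=1$. Then $q_k\le(1+\eta_0)\gamma\hat w_m$, and (S9) gives
$$|U_j+Z_j|\le\gamma\hat w_j\big[\eta_0+(1+\eta_0)\{1-c(1-\rho)\}\big].$$
This proves (S14) for large $C_0$. Consequently,
$$c(1-\rho)\gamma\,\mathcal R(\beta)\le\Xi(\beta)\le2\gamma\operatorname{pen}(\beta),\qquad\text{where }\mathcal R(\beta)=\sum_{j,t}\hat w_j(1-\bar\chi_j)|\theta_j|.\tag{S15}$$

Let $g$ be the sum of the functions that Lemma S2 associates with the $q_k$. They have disjoint supports up to null sets, so $\|g\|^2\le C\mathcal E$ and (S2) applies. By (S1), (S10) and the optimality of $\hat\beta$,
$$D(\hat\beta)+\Xi(\hat\beta)\le D(\beta)+\Xi(\beta)-\langle g,X(\hat\beta-\beta)\rangle.$$
Using (S2) for both $\hat\beta$ and $\beta$, we get
$$\tfrac34D(\hat\beta)+\Xi(\hat\beta)\le\tfrac54D(\beta)+\Xi(\beta)+C\mathcal E.\tag{S16}$$
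This proves the bound on $D(\hat\beta)$.

For the coefficients, put $\varphi_j(t)=\int_t^1\operatorname{sign}(\hat\beta_j-\beta_j)\,du$. This function is 1-Lipschitz and bounded by $1-t$ in absolute value, and
$$\|\hat\beta-\beta\|_1=\sum_{j,t}\varphi_j(t)\{\hat\theta_j(t)-\theta_j(t)\}.$$
Apply Lemma S2 again for each $k$, with $\zeta_j=\varphi_j(\tau_k)/(1-\tau_k)$ and $q=\gamma(1-\tau_k)\chi_k$. Let $\tilde g$ be the sum of the resulting functions, and put $\tilde Z_j(t)=\langle\tilde g,X^j\mathbf 1_{(t,1]}\rangle$. Again $\|\tilde g\|^2\le C\mathcal E$ and (S2) applies. Since $1-\tau_k\le2(1-t)$ on $W_k$, we have on $\mathcal T$
$$|\varphi_j-\tilde Z_j/\gamma|\le C(1-t)(1-\bar\chi_j)+\sum_{k:\,j\in S_k}\chi_k|t-\tau_k|.$$
Under the last condition of the proposition, the second term is absorbed by the first.

Now $1-t\le C\hat w_j(t)$. Apart from the last sum in (S13), $\|\hat\beta-\beta\|_1$ is therefore at most
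$$C\{\mathcal R(\hat\beta)+\mathcal R(\beta)\}+\gamma^{-1}|\langle\tilde g,X(\hat\beta-\beta)\rangle|.$$
We conclude with (S2), (S15) and (S16). ∎

## S3 Proof of Theorem 1

The hypotheses imply (S4) and the admissibility of the $S_k$. Use the change times, sets and signs of the jumps of $\beta$, with
$$\chi_k(t)=(1-|t-\tau_k|/\Delta_k)_+.$$
Since $\Delta_k\le1-t$ on $W_k$, this is a schedule, and the last sum in (S13) may be omitted.

Work on $\Omega$. Put $\bar H_k=\max_{j\in S_k}H_{kj}(\tau_k)$ and $\zeta_{kj}=H_{kj}(\tau_k)/\bar H_k$. By (S5) and (S7), $\bar H_k\le C\gamma$ and $\zeta_{kj}\ge c$.

For $0\le r\le\lfloor\log_2L\rfloor$, let $a_r=2^r/L$, $I_r=(a_r/2,a_r]$ and
$$m_{kr}=\max\{|U_j(t)-U_j(\tau_k)|:\ j\in S_k,\ t\in\mathcal T,\ |t-\tau_k|\le2a_r\}.$$
Define $\omega_k$ by $\omega_k(0)=0$ and
$$\omega_k'=C\Big\{\frac\gamma{\Delta_k}+\sum_r\frac{m_{kr}}{a_r}\mathbf 1_{I_r}\Big\}.$$
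Every nonzero distance between grid points lies in some $[a_r,2a_r]$. By (S6), if this constant $C$ is large enough,
$$\zeta_{kj}\,\omega_k(|t-\tau_k|)\ge|H_{kj}(t)-H_{kj}(\tau_k)|\qquad(t\in\mathcal T\cap W_k).$$
Hence
$$q_k(t)=\chi_k(t)\{\bar H_k-\omega_k(|t-\tau_k|)\}_+$$
satisfies (S11), with equality at $\tau_k$. By (S12), $\Xi(\beta)=0$.

Since $m_{kr}\le C\varepsilon\sqrt{a_r}$ by (S6), we have
$$\|b_k\|_\infty\le C\gamma\Big(\frac1{\Delta_k}+\sqrt L\Big),\qquad\int_0^1b_k^2\,dt\le\frac{C\gamma^2}{\Delta_k}+C\sum_r\frac{m_{kr}^2}{a_r}.$$
Proposition S3 thus applies if $c_0$ is small. It remains to bound the last sum.

Let $V_{kr}=\mathbf 1_\Omega\,nm_{kr}^2/a_r$. We claim that $\mathbb P[V_{kr}>Cy]\le2|S_k|e^{-y}$ for all $y>0$. For $y\le n\varepsilon^2$ this follows from (S3), because $y\le na_r$. For larger $y$, the event is empty by (S6).

The Orlicz norm $\|V\|_{\psi_1}=\inf\{a>0:\mathbb Ee^{|V|/a}\le2\}$ therefore satisfies $\|V_{kr}\|_{\psi_1}\le C\log(e|S_k|)$. By the triangle inequality for this norm and Markov's inequality, with probability at least $1-2e^{-x}$,
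$$\frac1n\sum_{k,r}\Gamma(S_k)V_{kr}\le\frac{Cx\log(eL)}n\sum_k\Gamma(S_k)\log(e|S_k|)\le C\varepsilon^2\mathcal C(\beta).$$
On the intersection of this event with $\Omega$, we have $\mathcal E\le C\gamma^2\mathcal C(\beta)$. Proposition S3 gives (2) and (3). ∎

## S4 Proof of Theorem 2

Fix $x$ and work on $\Omega$. By (4), condition (S4) holds for large $n$, and $\eta_0\to0$. Letting $x\to\infty$ at the end gives the statements in probability.

Discretize $\beta^\star$ by setting $\theta_j(t)=\mu_j([t,t+1/L))$. The resulting candidate is $\beta(t)=\beta^\star(\lceil Lt\rceil/L)$. It satisfies
$$\|\beta-\beta^\star\|_1=O(1/L),\qquad D(\beta)=O(1/L)=o(\gamma).$$
The penalty of $\beta$ is bounded, and by (S8) so is that of $\hat\beta$.

**Proof of (i).** Fix a small $\eta>0$. The vector of signs of the $d\mu_j/d\mu$ takes finitely many values. By inner regularity, its level sets of positive $\mu$-measure contain disjoint compact sets whose union $F\subset[0,1)$ satisfies $\mu(F^c)\le\eta$.

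Cut $[0,1)$ into finitely many intervals, at points that are not atoms of $\mu$. Take them short enough that each meets at most one of the compact sets and has length at most $\eta(1-\max F)/2$. Remove small open neighborhoods of the cut points from $F$, keeping $\mu(F^c)\le2\eta$.

Let the $W_k$ be the interiors, relative to $[0,1]$, of the intervals meeting $F$. On $F\cap W_k$ the sign vector is constant. It defines a moving set $S_k$, admissible for large $n$, and signs $\sigma_{kj}$. Choose any $\tau_k\in W_k$. Choose a Lipschitz $\chi_k$ that is positive exactly on $W_k$ and equals one near $F\cap W_k$. This is a schedule independent of $n$, and $|W_k|\le\eta(1-t)$ on $W_k$.

Define $q_k$ and $\zeta_{kj}$, with $\max_j\zeta_{kj}=1$, by
$$q_k\zeta_{kj}=\chi_k\min_{\mathcal T\cap W_k}H_{kj}.$$
Then (S11) holds. For fixed $\eta$, we have $\|b_k\|_\infty=O(\gamma)$ and $\mathcal E=O(\gamma^2)$, so Proposition S3 applies for large $n$.

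By (S6), the oscillation of $H_{kj}$ on $\mathcal T\cap W_k$ is at most $C(\gamma\eta+\varepsilon)$. Split each $\mu_j$ into its restrictions to $F$ and $F^c$. For large $L$, the discretization of the first part has jumps only where some $\chi_k$ equals one, with $j\in S_k$ and sign $\sigma_{kj}$. We use (S12) for this part, and $\Xi\le2\gamma\operatorname{pen}$ for the other. Since $\Xi$ is subadditive,
$$\Xi(\beta)\le C(\gamma\eta+\varepsilon)\,\mu([0,1))+C\gamma\eta.$$
The last sum in (S13) is at most $C\eta\{\operatorname{pen}(\hat\beta)+\operatorname{pen}(\beta)\}$. Therefore $\|\hat\beta-\beta^\star\|_1\le C'\eta+o(1)$ on $\Omega$, where $C'$ does not depend on $\eta$. This proves (i).

**Proof of (ii).** After relabeling, there are signs $\sigma_1,\sigma_2$ for which
$$E=\{t:\ \sigma_j\,(d\mu_j/d\mu)(t)>0,\ j=1,2\}$$
has positive $\mu$-measure. The restriction $\nu$ of $|\mu_1|\wedge|\mu_2|$ to $E$ is nonzero.

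Let $(X_i^1,\dots,X_i^s)$ take every value in $\{-1,1\}^s$ equally often, and put
$$X^{s+1}=(\sigma_1X^1+\sigma_2X^2)/\sqrt2.$$
With $Y_i\equiv1$, Assumption 1 holds and all covariates are $2^{-1/2}$-separated. The functions $w_j$ are deterministic, continuous and independent of $n$. The strict triangle inequality gives $\sqrt2\,w_{s+1}<w_1+w_2$ on $[0,1)$.

Define $\beta^\circ$ by replacing $\mu_j$ with $\mu_j-\sigma_j\nu$ for $j=1,2$, and giving coordinate $s+1$ the derivative $\sqrt2\,\nu$. It has the same intensities as $\beta^\star$. With $P(\beta)=\sum_j\int_{[0,1)}w_j\,|d\beta_j|$,
$$P(\beta^\star)-P(\beta^\circ)=\int(w_1+w_2-\sqrt2\,w_{s+1})\,d\nu>0.$$
Apply (S8) to the discretization of $\beta^\circ$, and use (S7). This gives $P(\hat\beta)\le P(\beta^\circ)+o(1)$ on $\Omega$.

The functional $P$ is lower semicontinuous for $\|\cdot\|_1$. Indeed, it is the supremum of $-\sum_j\int\varphi_j'\beta_j\,dt$ over Lipschitz functions with $|\varphi_j|\le w_j$. For large $n$, $\hat\beta$ therefore lies outside a fixed neighborhood of $\beta^\star$, which does not depend on $x$. ∎

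## S5 Proof of Theorem 3

**The design.** Let $d$ be the largest power of two with $2^d\le\sqrt p$, and put $\alpha=\sqrt{d/n}$. Then $\alpha\asymp\sqrt{\log p/n}$ and $\alpha\le n^{-1/4}$. Let $J$ be the power of two in $[1/\alpha,2/\alpha)$. Divide the individuals into $d$ equal groups, and each group into $J$ equal cells. A cell contains at least $1/(2\alpha)$ individuals.

Let $h^0=\mathbf 1,h^1,\dots,h^{J-1}$ be the columns of a Hadamard matrix of order $J$. Regard them as vectors in $\mathbb R^n$, through the index of each individual's cell within its group. For $m\ge2$, let $\mathcal U_m$ consist of the $2^d$ vectors obtained from $h^m$ by choosing a sign in each group. Put
$$\mathcal U=\{h^1,-h^1\}\cup\bigcup_{m\ge2}\mathcal U_m.$$
This set is symmetric and has at most $J2^d\le p$ elements. List it as $u^1=h^1$, $u^2=-h^1$, $u^3,\dots,u^p$, repeating elements other than $\pm h^1$ if necessary, and set
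$$X^j=(2+u^j)/\sqrt5.$$
Assumption 1 holds in both models with absolute constants. Moreover $\Sigma_{12}=3/5$, and $\Sigma_{1j}=\Sigma_{2j}=4/5$ for $j>2$.

**Proof of (ii).** Take $\gamma=5C_0\varepsilon$ and $\beta=\beta^\star$. The condition on $L$ ensures that $\gamma\sqrt L\le c_0/2$. Inequality (S8) gives $D(\hat\beta)\le C\gamma$. If $\Delta\ge4\gamma/c_0$, Theorem 1 gives $D(\hat\beta)\le C\gamma^2/\Delta$. Together these prove (ii).

**Proof of (i).** For $u\in\mathbb R^n$, write $U_u(t)=n^{-1}\sum_iu_i\{M_i(1)-M_i(t)\}$. Let $\bar M_i$ be the average of the $M_{i'}(1)$ over the cell of $i$. There are absolute constants $c_1>0$ and $t_0\in(0,1/2]$ such that the following hold with probability tending to one.

- (a) For at least half of the indices $m\ge2$, $\max_{u\in\mathcal U_m}U_u(0)\ge4c_1\alpha$.
- (b) For $u\in\mathcal U\cup\{\mathbf 1\}$ and $t\le t_0$, $|U_u(t)|\le C\alpha$ and $|U_u(t)-U_u(0)|\le c_1\alpha/2$.
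- (c) $\max_i|\bar M_i|\le1$ and $n^{-1}\sum_i\bar M_i^2\le C\alpha$.

Indeed, the $M_i(1)$ are independent centered Poisson variables. The maximum in (a) is the sum of the absolute values of $d$ independent centered variables, each with variance of order $1/(nd)$ and fourth moment $O(1/(nd)^2)$. Its mean is thus at least $c\alpha$, and its variance at most $C\alpha^2/d$. Since $d\to\infty$, Chebyshev's inequality and then Markov's inequality for the proportion of failures give (a).

Statement (b) follows from (S3) with $y=2\log p$, once $t_0$ is small. In (c), the first bound fails with probability at most $2ne^{-c/\alpha}$, by Bernstein's inequality. The second follows from Chebyshev's inequality over the $dJ$ independent cells.

Work on these events. Suppose that some minimizer, for some $\gamma$, satisfies
$$D:=D(\hat\beta)\le\eta\,\frac{\alpha^2}{\Delta+\alpha}.\tag{S17}$$
We derive a contradiction when $\eta$ and $\Delta_0$ are small absolute constants and $n$ is large. This proves (i), since $\alpha^2/(\Delta+\alpha)\asymp r_n(\Delta)$.

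Put $z=X(\hat\beta-\beta^\star)$ and $e=\Phi'(X\hat\beta)-\lambda^\star$. Split them as $z=z^{(1)}+z^{(2)}$ and $e=e^{(1)}+e^{(2)}$, according as $|z|\le1$ or $|z|>1$. In both models,
$$\|e^{(1)}\|_\infty\le C,\qquad\|z^{(1)}\|^2+\|e^{(1)}\|^2+\langle|z^{(2)}|+|e^{(2)}|,\mathbf 1\rangle\le CD.\tag{S18}$$
Let $R_u(t)=U_u(t)-\langle e,u\mathbf 1_{(t,1]}\rangle$. The optimality conditions for (1) read
$$|2R_{\mathbf 1}(t)+R_{u^j}(t)|\le\sqrt5\,\gamma\hat w_j(t)\qquad(t\in\mathcal T).\tag{S19}$$
When $\hat\theta_j(t)\ne0$ there is equality, and the expression inside the absolute value has the sign of $\hat\theta_j(t)$.

*Step 1: some noise remains unfitted.* The maximizers in (a) are orthonormal in the empirical inner product, and there are at least $1/(4\alpha)$ of them. By Bessel's inequality at each time, (S17) and (S18), one of them, say $u^*$, satisfies
$$\sup_t|\langle e^{(1)},u^*\mathbf 1_{(t,1]}\rangle|\le C\sqrt{\alpha D}\le C\sqrt\eta\,\alpha.$$
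The contribution of $e^{(2)}$ is at most $C\eta\alpha$. With (b), we get
$$R_{u^*}(t)\ge3c_1\alpha\qquad(t\le t_0).\tag{S20}$$

*Step 2: every early jump is strongly correlated with the residual.* Put $\chi(t)=(1-t/t_0)_+$. The mean over $i$ of $X_i\hat\beta$ is $(2/\sqrt5)\sum_j\hat\beta_j$, and $\sum_j\beta_j^\star\ge1$. By (S18),
$$\sum_{j,t}\chi(t)|\hat\theta_j(t)|\ge\frac1{t_0}\int_0^{t_0}\sum_j\hat\beta_j\,dt\ge1-C\sqrt D\ge\frac12.\tag{S21}$$
In particular, $\hat\beta$ has a jump before $t_0$. By (b), $\hat w_j(t)\ge c$ for $t\le t_0$. Equality in (S19) at that jump gives $\gamma\le C(\alpha+\sqrt D)$.

Next, $(X^j)^2=1+\frac45u^j$, each $u^j$ has mean zero, and $\lambda_i^\star$ does not depend on $i$ after time $\Delta$. Hence, for $t\le t_0$ and all $j,j'$,
$$\gamma|\hat w_j(t)-\hat w_{j'}(t)|\le C\gamma(\alpha+\Delta)\le C\alpha(\alpha+\Delta_0+\sqrt\eta).$$

Let $\hat\theta_j(t)\ne0$ have sign $\sigma$, with $t\le t_0$. Compare the equality in (S19) for $u^j$ with the inequality for $\sigma u^*\in\mathcal U$. The terms in $R_{\mathbf 1}$ cancel, and (S20) gives $\sigma R_{u^j}(t)\ge2c_1\alpha$. By (b) and (S18),
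$$\sigma\big\{U_{u^j}(0)-\langle e^{(1)},u^j\mathbf 1_{(t,1]}\rangle\big\}\ge c_1\alpha.\tag{S22}$$

*Step 3: summation.* Multiply (S22) by $\chi(t)|\hat\theta_j(t)|$ and sum over $j$ and $t$. With $Q=\sum_{j,t}\chi(t)\hat\theta_j(t)u^j\mathbf 1_{(t,1]}$, (S21) yields
$$c_1\alpha/2\le U_{Q(1)}(0)-\langle e^{(1)},Q\rangle.\tag{S23}$$
Let $y=\sum_j\hat\beta_ju^j$. Summation by parts gives
$$Q(t)=\chi(t)y(t)+\frac1{t_0}\int_0^{t\wedge t_0}y(t')\,dt'.$$
The map $y\mapsto Q$ has norm at most $2/t_0$ on both $L^1$ and $L^2$. Moreover,
$$y=h^1\mathbf 1_{(0,\Delta]}+y^{(1)}+y^{(2)},$$
where $y^{(r)}$ is $\sqrt5\,z^{(r)}$ centered over the individuals. Both $y^{(r)}$ are constant on cells. By (S18),
$$|\langle e^{(1)},Q\rangle|\le C(\sqrt{D\Delta}+D).$$
Using (b) for the first term of $y$, and (c) with (S18) for the other two,
$$|U_{Q(1)}(0)|\le C(\alpha\Delta+\sqrt{\alpha D}+D).$$
By (S17), the right side of (S23) is therefore at most $C(\Delta_0+\sqrt\eta)\alpha$. For small $\Delta_0$ and $\eta$, this contradicts (S23). ∎
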